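# The Correctly Rounded Newton Step Misrounds Unboundedly Many Reciprocal Square Roots as the Precision Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borges computes the reciprocal square root by compensating a naive estimate with a correctly rounded Newton step, or with the Halley step derived from it. Both algorithms are known to misround a few inputs. We ask whether the number of such inputs in a binade stays bounded as the precision $p$ grows, and whether a step of higher order would remove them. In radix 2 round-to-nearest arithmetic the answer to both questions is no. For infinitely many $p$, one binade contains more than $(\log p)^{10}$ inputs that are misrounded by every compensation at least as large as Newton's. This includes Halley's and those of all higher orders. For Halley's method the same bound holds however a faithful first estimate is chosen. Under the generalized Riemann hypothesis the bound improves to $p^{c/\log\log p}$. The precisions we construct are far larger than those of the standard formats.

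---

In [1] Borges uses the fused multiply-add to obtain the correctly rounded value of the Newton correction for $1/\sqrt{x}$. He reports one misrounded input, up to powers of 4, and conjectures that a Halley correction leaves none. The closest later work is that of Borges, Jeannerod and Muller [2]. They built counterexamples for both algorithms, determined the failures in binary32 and binary64, and gave a different algorithm that is correct in every precision. As far as we know, nobody has asked how the *number* of failures depends on the precision $p$.

There is an obvious guess. A failure requires $1/\sqrt{x}$ to lie within relative distance $O(2^{-2p})$ of a rounding boundary. The usual probabilistic model [9] treats the trailing bits of the results as independent and uniform. It predicts $O(1)$ such inputs per binade on average and, by the Borel–Cantelli lemma, $O(\log p/\log\log p)$ in every precision.

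We show that this guess is wrong. There are infinitely many precisions with more than $(\log p)^{10}$ failures in one binade, and raising the order of the correction repairs none of them. Our inputs are misrounded upward because the Newton correction has been rounded, and the higher order terms only push the result further up. The result complements that of Croot, Li and Zhu [4], who use the $abc$ conjecture to limit how close to a boundary $1/\sqrt{x}$ can be.

Several ingredients have precedents. We start from a polynomial identity of Davenport–Zannier type [11], and using such identities to produce integer near misses is an idea of Danilov [5]. Harrison [6] finds hard cases by regrouping the factors of integers close to a power of two. Parks [12], following Kahan, generates hard cases by Hensel lifting.

All arithmetic below is radix 2 with rounding to nearest, ties to even, and no underflow or overflow.

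## 1. Mathematical Preliminaries

Let $\mathbb F$ be the set of floating-point numbers of precision $p$, let $fl$ denote rounding to $\mathbb F$, and let $\mathbf u=2^{-p}$. We will use the following spacings of $\mathbb F$.

| Interval | $(\mathbf u/2,\mathbf u)$ | $(1/4,1/2)$ | $(1,2)$ | $(2,4)$ |
|---|---|---|---|---|
| Spacing | $\mathbf u^2$ | $\mathbf u/2$ | $2\mathbf u$ | $4\mathbf u$ |

In particular, the midpoints in $(1,2)$ are the odd multiples of $\mathbf u$. A *faithful* estimate of a number outside $\mathbb F$ is either of its two neighbors in $\mathbb F$. We write $\{z\}$ for the fractional part of $z$ and $d(B)$ for the number of divisors of $B$. *Residue* and *nonresidue* mean quadratic residue and nonresidue.

We need two facts about the exponent $j$ in $2^j$.

First, suppose that $q=2\ell+1$ with $q,\ell$ prime and $q\equiv3\pmod 8$. Then 2 is a nonresidue of order greater than 2, so it is a primitive root modulo $q$. Below $4\cdot10^{12}$, only the primes 1093 and 3511 satisfy $2^{q-1}\equiv1\pmod{q^2}$ [3]. So for each such $q$ listed in this paper, 2 is a primitive root modulo every power of $q$. It is also a primitive root modulo every power of 5.

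Second, if a set of even moduli have pairwise greatest common divisor 2, then any choice of odd classes for $j$ is compatible, by the Chinese remainder theorem.

## 2. Counting the misrounded inputs

The algorithms of [1] have the following form.

**Algorithm 1.** Compensated reciprocal square root

> $r=fl(1/x)$
>
> $y=fl(\sqrt r)$
>
> $\bar\nu=fl\big((1-xy^2)/2\big)$
>
> choose a compensation $\nu$
>
> $y_C=fl(y+y\nu)$

Borges obtains the third line from three fused multiply-adds. His Newton compensation is $\nu=\bar\nu$, and his Halley compensation is
$$\nu_H=fl\big(\bar\nu+fl(\tfrac32\bar\nu)\,\bar\nu\big).$$
Higher orders come from further terms of
$$(1-2\bar\nu)^{-1/2}-1=\bar\nu+\tfrac32\bar\nu^2+\tfrac52\bar\nu^3+\cdots .$$
For small $\bar\nu$, this series and each truncation of degree at least two is at least $\bar\nu+\frac43\bar\nu^2$. Rounding is monotone, so the rounded values and $\nu_H$ are still at least $\bar\nu$.

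We count two kinds of input $x\in\mathbb F\cap(1/4,1/2)$.

* $E_N(p)$ is the number of $x$ for which Algorithm 1 gives $y_C\ne fl(1/\sqrt x)$ for **every** real $\nu\ge\bar\nu$.
* $E_H(p)$ is the number of $x$ for which, starting from **either** faithful estimate $y$, the last three lines give $y_C\neq fl(1/\sqrt x)$ for $\nu=\nu_H$ and for every real $\nu\ge\bar\nu+\frac43\bar\nu^2$.

**Theorem 1.** *Let $E$ be $E_N$ or $E_H$.*

1. *For every $n$ there is an infinite arithmetic progression of precisions on which $E(p)\ge n$.*
2. *For infinitely many $p$ we have $E(p)>(\log p)^{10}$.*

The proof is completed in Section 2.4.

### 2.1. A Family of Hard Inputs

The failure found in [1] is $x=1-2\mathbf u$. It comes from the identity $(t-2)(t+1)^2=t^3-3t-2$ with $t=1/\mathbf u$. This puts $1/\sqrt x$ at relative distance about $\frac32\mathbf u^2$ from a midpoint, which Halley's method can resolve. We use instead
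$$(t^2-6t+15)(t^2+3t+6)^2=t^6+135t^2+324t+540. \tag{2.1}$$

If $t$ is a power of two, the coefficient 135 is too large to be useful. But we can take $t=5T$ with $T=2^j$, and choose $j$ so that the first factor is divisible by $5^6$. Dividing by $5^6$ restores a power of two as the leading term, and the next term becomes $0.216\,T^2$.

Accordingly, for $j\ge 3$ we set
$$T=2^j,\qquad t=5T,\qquad p=2j-1,\qquad \mathbf u=\frac2{T^2}=\frac{50}{t^2},$$
$$f(T)=5T^2-6T+3,\qquad g(T)=25T^2+15T+6 .$$
The left side of (2.1) is $5f(T)g(T)^2$. Call a pair of odd positive integers $(a,b)$ *valid for $j$* if
$$5^5a^2\mid f(T),\qquad b\mid g(T),\qquad \lambda:=\frac b{25a}\in[0.501,\,0.7].$$
For a valid pair define
$$x=\frac{b^2f(T)}{5^5a^2T^2}=\lambda^2\Big(1-\frac6t+\frac{15}{t^2}\Big),\qquad
m=\frac{a\,g(T)}{b\,T^2}=\frac1\lambda\Big(1+\frac3t+\frac6{t^2}\Big). \tag{2.2}$$

Through Section 2.3, each $o(1)$ is $O(1/t)$ with an absolute constant. In particular, it is **uniform in $a$ and $b$**. We assume $j\ge j_*$, where $j_*$ is a sufficiently large absolute constant.

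The number $x$ lies in $(1/4,1/2)$ and is a multiple of $T^{-2}=\mathbf u/2$, so $x\in\mathbb F$. Since $g(T)\equiv2\pmod4$, the number $m\in(\sqrt2,2)$ is an odd multiple of $\mathbf u$, so it is a midpoint. The factor $\lambda$ cancels in $xm^2$, and (2.1) gives
$$xm^2=1+\frac{135}{t^4}+O(t^{-5})=1+(0.054+o(1))\,\mathbf u^2 . \tag{2.3}$$
Hence
$$\frac1{\sqrt x}=m\big(1-(0.027+o(1))\mathbf u^2\big),\qquad fl(1/\sqrt x)=m-\mathbf u. \tag{2.4}$$

In relative terms, these results are about 55 times closer to a midpoint than the result for $1-2\mathbf u$. For a fixed $j$, different values of $\lambda$ give different inputs.

### 2.2. Error Analysis

The roundings in Algorithm 1 are governed by two rational numbers,
$$\varphi=\frac{b\,(t^2-3t+3)}{1250\,a},\qquad \omega=\frac{25a^2(t^2+6t+21)}{8b^2}. \tag{2.5}$$
Indeed, expanding (2.2) in powers of $1/t$ gives
$$\frac1{m\mathbf u}=\varphi+o(1),\qquad \frac{m^2}{4\mathbf u}=\omega+o(1).$$

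The faithful estimates are $y=m-\varepsilon\mathbf u$ with $\varepsilon=\pm1$. Writing $y=m(1-\varepsilon\mathbf u/m)$ and using (2.3), we get
$$\frac{1-xy^2}2=\Big(\varepsilon\varphi-\frac{\lambda^2}2-0.027+o(1)\Big)\mathbf u^2, \tag{2.6}$$
$$\frac my-1=\big(\varepsilon\varphi+\lambda^2+o(1)\big)\mathbf u^2. \tag{2.7}$$

The absolute value of (2.6) is $(\lambda+o(1))\mathbf u$, which lies in $(\mathbf u/2,\mathbf u)$. So $\bar\nu$ is the multiple of $\mathbf u^2$ nearest to (2.6). Likewise, $\nu_H$ is the multiple of $\mathbf u^2$ nearest to $\bar\nu+(\frac32\lambda^2+o(1))\mathbf u^2$.

If $\nu$ exceeds (2.7), then $y+y\nu>m$. In that case $y_C\ge m+\mathbf u$, which is wrong by (2.4).

**Lemma 2.** *Let $(a,b)$ be valid for $j\ge j_*$, and let $x$ be given by (2.2).*

1. *If $\lambda\in[0.501,0.51]$, $\{\varphi\}\in[0.66,0.73]$ and $\{\omega\}\in[0.1,0.4]$, then $x$ is counted by $E_N(p)$.*
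2. *If $\lambda\in[0.6,0.61]$ and $\{\varphi\}\in[0,0.07]$, then $x$ is counted by $E_H(p)$.*

*Proof.* (1) We have $1/x\in(2,4)$, and (2.3) gives $1/(4\mathbf ux)=\omega+o(1)$. So $r=4\mathbf u\lfloor\omega\rfloor$ and $0<m^2-r<2\mathbf u$. It follows that $0<m-\sqrt r<\mathbf u$. Thus $y=m-\mathbf u$ and $\varepsilon=1$.

Put $k=\lfloor\varphi\rfloor$. Since
$$0.5029<\{\varphi\}-\lambda^2/2-0.027<0.73,$$
equation (2.6) gives $\bar\nu=(k+1)\mathbf u^2$. On the other hand, (2.7) is at most $(k+0.9901+o(1))\mathbf u^2$. Every $\nu\ge\bar\nu$ exceeds it.

(2) For either sign, write $\varepsilon\varphi=k+\theta$ with $k\in\mathbb Z$ and $|\theta|\le0.07$. Then $\theta-\lambda^2/2-0.027\in(-0.29,-0.13)$, so $\bar\nu=k\mathbf u^2$. The quantity (2.7) is at most $(k+0.4421+o(1))\mathbf u^2$, whereas
$$\bar\nu+\tfrac43\bar\nu^2\ge(k+0.48+o(1))\mathbf u^2 .$$
Finally, $\frac32\lambda^2\in[0.54,0.56]$, so $\nu_H=(k+1)\mathbf u^2$, which also exceeds (2.7). ∎

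### 2.3. A Numerical Example

Take $(a,b)=(5,79)$ and $j=111383$, so that
$$p=222765,\qquad x=\frac{79^2\,(5\cdot4^j-6\cdot2^j+3)}{5^7\cdot4^j}.$$
What follows is derived from Section 2.2, not from a machine run.

We have $T\equiv-7217\pmod{5^7}$ and $f(-7217)=3334\cdot5^7$. Also $j\equiv-1\pmod{39}$, so $2T\equiv1\pmod{79}$, and $4g(1/2)=79$. The pair is therefore valid, with $\lambda=0.632$.

Since $t^2-3t+3\equiv4233\pmod{6250}$, we get $\{\varphi\}=0.50512$. For either $\varepsilon$, put $k=\lfloor\varepsilon\varphi\rfloor$. In units of $\mathbf u^2$:

* the residual (2.6) lies between $k+0.26$ and $k+0.28$, so $\bar\nu$ is $k$;
* the threshold (2.7) lies between $k+0.89$ and $k+0.91$;
* since $\frac32\lambda^2\approx0.599$, the Halley compensation is $k+1$.

Thus Halley's method misrounds this input from both faithful estimates, while Newton's method rounds it correctly. The same happens whenever $j$ is increased by a multiple of $62500\cdot39$.

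### 2.4. Many Failures in One Precision

We now need a single $j$ for which many pairs satisfy Lemma 2. Making many pairs valid is a matter of congruences. The difficulty is that $\{\varphi\}$ and $\{\omega\}$ then depend on distant digits of 5-adic and $q$-adic roots of $f$ and $g$, which we cannot predict.

We get around this by building a few free choices into $a$ and $b$. Four primes $Q_1,\dots,Q_4$ in $a$ will steer $\varphi$. The prime 83 in $b$ will steer $\omega$, and powers of 5 and 107 will steer $\lambda$.

**Roots of $f$.** Modulo 5, the polynomial $f$ has the simple root 3, which is a nonresidue. Since $5f(T)=(5T-3)^2+6$, the roots of $f$ modulo a prime $Q=2\alpha^2+3\beta^2>5$ are $(3\beta\pm2\alpha)/(5\beta)$. Quadratic reciprocity shows that all eight roots in Table 1 are nonresidues.

**Table 1.** The steering primes. Each has $Q_k\equiv59\pmod{120}$, and $\ell_k=(Q_k-1)/2$ is prime.

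| $k$ | $Q_k$ | $\ell_k$ | $(\alpha,\beta)$ | Roots of $f$ modulo $Q_k$ |
|---|---|---|---|---|
| 1 | 179 | 89 | (4, 7) | 29/35, 13/35 |
| 2 | 2099 | 1049 | (16, 23) | 101/115, 37/115 |
| 3 | 2579 | 1289 | (14, 27) | 109/135, 53/135 |
| 4 | 6659 | 3329 | (4, 47) | 149/235, 133/235 |

**Roots of $g$.** Let $q$ be a prime with $q\equiv83$ or $107\pmod{120}$. Then $-15$ is a residue and 6 is a nonresidue. The discriminant of $g$ is $-15\cdot5^2$, and the product of its roots is $6/25$. So $g$ has two simple roots modulo $q$, and exactly one is a nonresidue.

Simple roots lift to every prime power $q^e$. If 2 is a primitive root modulo $q^e$, then requiring $2^j$ to equal a given nonresidue modulo $q^e$ puts $j$ in an *odd* class modulo $q^{e-1}(q-1)$. This is what will make our congruences compatible.

Put
$$A=Q_1Q_2Q_3Q_4,\qquad h=2\ell_1\ell_2\ell_3\ell_4,\qquad D=5\cdot41\cdot53\cdot83\cdot107\cdot Ah .$$
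Call a positive integer $B$ *admissible* if there are positive integers $L\le B^2$ and $j_0$, with $j_0$ odd, such that
$$\gcd(BL,D)=1,\qquad 2^{2L}\equiv1\pmod{B^2},\qquad B\mid g(2^{j_0}).$$

**Lemma 3.** *Let $q_1,\dots,q_s$ be primes congruent to 83 or 107 modulo 120. Suppose that the numbers $q_i(q_i-1)/2$ are pairwise coprime and coprime to $D$, and that 2 is a primitive root modulo each $q_i^e$. Then $B=(q_1\cdots q_s)^e$ is admissible.*

*Proof.* Take $L=\prod_i q_i^{2e-1}(q_i-1)/2$. For each $i$, we have $q_i^e\mid g(2^j)$ for all $j$ in some odd class modulo $q_i^{e-1}(q_i-1)$. These moduli have pairwise greatest common divisor 2, so the classes have a common element $j_0$. ∎

**Lemma 4.** *Let $\Lambda\subset[0.501,0.7]$ be an interval of positive length, and let $W\subset[0,1)$ be a closed interval of length $0.07$. There is a constant $C$ with the following property. For every admissible $B$ there is a class modulo an integer $R$, with $B\le R\le CB^4$, such that each $j\ge3$ in the class has at least $d(B)/1328$ valid pairs with distinct $\lambda$ and*
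$$\lambda\in\Lambda,\qquad\{\varphi\}\in W,\qquad\{\omega\}\in[0.1,0.4].$$

*Proof.* **Step 1: the candidate classes.** The ratio $\log107/\log5$ is irrational. So there is an $l_*$, depending only on $\Lambda$, such that for every real $c>0$ we can find integers $l\in[1,l_*]$ and $n$ with
$$c\cdot107^{hl}\,5^{-hn}\in\Lambda. \tag{2.8}$$
Let $I$ be the least integer with $5^I\ge83\cdot107^{hl_*}B$. We impose five conditions on $T=2^j$.

* (i) $T$ is the root of $f$ modulo $5^{2I+5}$.
* (ii) $T$ is the nonresidue root of $g$ modulo $107^{2hl_*}$.
* (iii) $j\equiv j_0\pmod{2L}$. This fixes $T$ modulo $B^2$ and gives $B\mid g(T)$.
* (iv) For each $k$, $T$ is one of the two roots of $f$ modulo $Q_k^2$. There are 16 choices.
* (v) $T$ is one of the lifts modulo $83^2$ of the nonresidue root of $g$ modulo 83. There are 83 choices.

Each of the $16\cdot83=1328$ choices prescribes odd classes for $j$ to the moduli
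$$4\cdot5^{2I+4},\qquad106\cdot107^{2hl_*-1},\qquad2L,\qquad Q_k(Q_k-1)\ \ (1\le k\le 4),\qquad82\cdot83 .$$
These have pairwise greatest common divisor 2. So each choice defines one class modulo their least common multiple $R$. Since $B\le 5^I=O(B)$ and $L\le B^2$, we have $B\le R\le CB^4$.

For each divisor $\delta$ of $B$ we will construct a pair
$$a=5^iA,\qquad b=83\cdot107^{hl}\,\delta$$
that meets all the requirements on at least one of the 1328 classes. If $0\le i\le I$ and $1\le l\le l_*$, then $5^5a^2\mid f(T)$ and $b\mid g(T)$ on every one of the classes.

**Step 2: choosing $i$ and $l$.** By partial fractions,
$$\varphi\equiv\frac{c_0}{2\cdot5^{i+4}}+\sum_{k=1}^4\frac{c_k}{Q_k}\pmod 1 ,$$
where $c_0$ depends on $T$ only modulo $2\cdot5^{i+4}$. We have $t^2-3t+3=5f(T)+15T-12$ and $107^h\equiv1\pmod{Q_k}$. Therefore
$$c_k\equiv83\,\delta\,(15T-12)\,\big(2\cdot5^{i+4}A/Q_k\big)^{-1}\pmod{Q_k}.$$
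Passing from the first root of $f$ modulo $Q_k$ to the second thus changes $c_k$ by $\gamma_k5^{-i}$, where $\gamma_k\not\equiv0\pmod{Q_k}$ does not depend on $i$ or $l$.

Modulo $Q_k$, the number 5 is a residue of order $\ell_k$, and $-1$ is a nonresidue. So the numbers $\pm\gamma_k5^{-i}$ cover all nonzero classes. The $\ell_k$ are distinct primes, so there is an $i_0$ such that, for all $i\equiv i_0\pmod h$ and all four $k$,
$$\gamma_k5^{-i}\equiv\pm n_k\pmod{Q_k}, \tag{2.9}$$
where $n_k$ is an integer nearest to $Q_k/2^k$.

By (2.8) we can now choose $l\in[1,l_*]$ and $i\equiv i_0\pmod h$ so that $\lambda\in\Lambda$. Since $107^h>25A$, the number $5^i=b/(25A\lambda)$ lies between 1 and $b\le5^I$. Hence $0\le i\le I$, and the pair is valid on all 1328 classes.

**Step 3: steering $\varphi$.** By (i), and because $T$ is even, $c_0$ is the same on all the classes. So $\{\varphi\}$ depends only on the choice in (iv).

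Whatever the signs in (2.9), the subset sums of $\pm\frac12,\pm\frac14,\pm\frac18,\pm\frac1{16}$ run through all multiples of $\frac1{16}$ modulo 1. So there is a translate of $\frac1{16}\mathbb Z/\mathbb Z$ each of whose points lies within
$$\sum_k\frac1{2Q_k}<0.0034$$
of one of the 16 values of $\varphi$ modulo 1. One of these values is then within $\frac1{32}+0.0034<0.035$ of the center of $W$, and so lies in $W$.

**Step 4: steering $\omega$.** By (2.5), $\{\omega\}$ depends only on $T$ modulo $8b^2$. Conditions (ii) and (iii), together with $j\ge3$, fix $T$ modulo $8(b/83)^2$. So $\{\omega\}$ depends only on the choice in (v).

Changing $T$ by $83v$ modulo $83^2$ changes the numerator of $\omega$ by
$$125a^2(2t+6)\cdot83v\pmod{83^2}.$$
Here $2t+6\not\equiv0\pmod{83}$, since $t\equiv-3$ would give $g(T)\equiv6$. The 83 values of $\omega$ modulo 1 therefore form a translate of $\frac1{83}\mathbb Z/\mathbb Z$, and one of them lies in $[0.1,0.4]$.

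**Step 5: counting.** The choices in Steps 3 and 4 are independent, so every divisor $\delta$ succeeds on at least one class. Some class therefore serves at least $d(B)/1328$ divisors. Different divisors give different $\lambda$, because $B$ is coprime to 5 and 107. ∎

Apply Lemma 4 with the intervals from either part of Lemma 2, and let $E$ be the corresponding count. For every admissible $B$ we obtain
$$E(p)\ge d(B)/1328 \tag{2.10}$$
on an infinite arithmetic progression of precisions $p=2j-1$. Taking $j\in[j_*R,(j_*+1)R)$ shows that this progression contains a precision with
$$B\le p\le C'B^4, \tag{2.11}$$
where $C'$ is an absolute constant.

*Proof of Theorem 1.* Consider the eleven primes
$$227,\ 347,\ 467,\ 563,\ 587,\ 1187,\ 1283,\ 1307,\ 1523,\ 1907,\ 2027 .$$
Each is congruent to 83 or 107 modulo 120, and each has $(q-1)/2$ prime. The 22 primes $q$ and $(q-1)/2$ are distinct, and none divides $D$. By Section 1, Lemma 3 applies for every $e\ge1$.

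The resulting $B$ has $d(B)=(e+1)^{11}$, so (2.10) proves the first assertion. For the precision in (2.11) we have $\log p=O(e)$, and hence $E(p)\gg(\log p)^{11}$. Letting $e\to\infty$ proves the second. ∎

### 2.5. A Faster Rate of Growth

Each further prime like the eleven above raises the exponent in Theorem 1 by one. To pass every power of $\log p$ by this method, we need an unlimited supply of primes with primitive root 2, which is the subject of Artin's conjecture. We can get them from the generalized Riemann hypothesis (GRH) for Dedekind zeta functions, or from the recent preprint [10].

For an odd prime $\ell$, let $S_\ell$ be the set of primes $q\equiv1\pmod\ell$ with $2^{(q-1)/\ell}\equiv1\pmod q$. The two propositions of [10, §2], with parameters $(M,c,u)=(120,2,83)$ and base 2, give the following for all large $z$.

* **(P1)** There are $\gg z/\log^2z$ primes $q\in(z,2z)$ with $q\equiv83\pmod{120}$ and $q-1=2nP$. Here $P>z^{0.9}$ is prime, and all prime factors of $n$ lie between $\exp((\log z)^{0.1})$ and $\exp((\log z)^{0.3})$.
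* **(P2)** Uniformly for primes $5\le\ell\le\exp((\log z)^{0.3})$, the set $S_\ell$ has $O(z/\ell^2+z^{1-10^{-6}})$ elements in $(z,2z]$.

The preprint asserts these unconditionally. We have not checked its proofs, so we list them as hypotheses.

**Theorem 5.** *Let $E$ be $E_N$ or $E_H$. Assume GRH and put $\kappa=1$, or assume (P1) and (P2) and put $\kappa=10$. Then there is a $c>0$ such that, for infinitely many $p$,*
$$E(p)\ge\exp\Big(\frac{c\log p}{(\log\log p)^\kappa}\Big).$$

*Proof.* Put $w=z^{1/5}$ in the first case and $w=\exp((\log z)^{0.1})$ in the second. We claim that there are $\gg z/\log^2z$ primes $q\le2z$ such that

* $q\equiv83\pmod{120}$,
* 2 is a primitive root modulo $q$, and
* every prime factor of $q(q-1)/2$ exceeds $w$.

The argument for the claim is the standard one of [7, 8, 10]. Since 2 is a nonresidue modulo such $q$, it fails to be a primitive root only if $q\in S_\ell$ for some prime $\ell\mid(q-1)/2$. Also, 2 has order at most $Y$ modulo only $O(Y^2)$ primes, because they all divide $\prod_{k\le Y}(2^k-1)$.

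Assume GRH. Heath-Brown [7, Lemma 1] gives an $\eta>0$ and $\gg z/\log^2z$ primes $q\le z$ with $q\equiv83\pmod{240}$ such that $n=(q-1)/2$ is either prime or a product of two primes $P_1P_2$ with $n^{1/4}<P_1\le n^{1/2-\eta}$. Discard those with $q<z/\log^3z$. All the prime factors in question then exceed $w$.

If $q\in S_\ell$ with $\ell=n$ or $\ell=P_2$, the order of 2 is at most $2z^{1/2-\eta}$. This excludes $O(z^{1-2\eta})$ primes. Under GRH, Hooley [8] shows that for $\ell\le z$ the set $S_\ell$ has $O(z/\ell^2+\sqrt z\log z)$ elements up to $z$. Summing over $w<\ell\le z^{1/2-\eta}$ excludes a further $O(z^{4/5}+z^{1-\eta}\log z)$ primes. The claim follows in this case.

Now assume (P1) and (P2), and start from the primes in (P1). The case $\ell=P$ excludes $O(z^{0.2})$ of them. By (P2), the primes $\ell\mid n$ exclude
$$O\big(z/w+z^{1-10^{-6}}\exp((\log z)^{0.3})\big)=o(z/\log^2z).$$
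The claim follows again.

For each prime $q$ in the claim, $q(q-1)/2$ has $O(\log z)$ prime factors. Each of these divides $q'(q'-1)/2$ for only $O(z/w)$ primes $q'\le2z$. A greedy selection therefore gives $\gg w/\log^3z$ primes for which the numbers $q(q-1)/2$ are pairwise coprime. For large $z$ these numbers are also coprime to $D$.

Keep $s=\lceil\sqrt w\,\rceil$ of these primes and let $B$ be their product. Lemma 3 with $e=1$ shows that $B$ is admissible. By (2.10) and (2.11) there is a precision with
$$E(p)\ge2^s/1328,\qquad s\le\log p\ll s\log z\ll s(\log s)^\kappa .$$
Hence $s\gg\log p/(\log\log p)^\kappa$. Letting $z\to\infty$ finishes the proof. ∎

## 3. Conclusions

The number of inputs in a binade that the correctly rounded Newton step misrounds is unbounded in the precision. Infinitely often it exceeds $(\log p)^{10}$, which is more than the probabilistic model allows. Under either hypothesis of Theorem 5, it exceeds every fixed power of $\log p$ infinitely often.

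No rule that always takes $\nu\ge\bar\nu$ avoids these failures, whatever its order and however accurately it is evaluated. A rule that always takes $\nu\le\bar\nu$ fails at Borges's input $1-2\mathbf u$. For Halley's method the bounds hold even if the first estimate is already the correctly rounded result.

Our precisions are very large, so these results do not affect the analysis of binary32 and binary64 in [2]. We have proved lower bounds only, and the true maximal order of the number of failures remains open.
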